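# Limits of Step-Size Feedback in the Steady State of Variable Step-Size LMS Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unified analysis of variable step-size LMS algorithms treats the step-size as independent of the weight error. It predicts that an $M$-tap filter with a small mean step-size $\mu_{ss}$ settles at the mean-square deviation $M\sigma_v^2\mu_{ss}/2$, whatever the rule. This work studies how far below that value a rule driven by past data can go. We consider a fixed unknown system, independent circular complex Gaussian regressors and noise, and the limit of a small maximum step-size. The best rules replace $M$ by $M-\Gamma$. For white input, $\Gamma=1$ exactly. For eigenvalue spread $\kappa$, $1\le\Gamma\le1+(\ln\kappa)/e$. For long filters with a limiting spectrum, bounded spread and no outlying small eigenvalues, $\Gamma$ converges to an integral of Chandrasekhar's $H$-function. The supremum of this integral over spectra is $(\ln\kappa)/(2\pi)+O(1)$. If the spread is unrestricted, the prediction can be beaten by an arbitrarily large factor for every $M$.

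***Index Terms***—Variable step-size, least-mean-square algorithms, performance bounds, stochastic control

## I. Introduction

The step-size of the least-mean-squares (LMS) algorithm sets both its speed and its error floor. Variable step-size (VSS) algorithms try to ease this conflict by computing the step-size from the data [1]–[3]. Bin Saeed [4] analyzed such algorithms together by separating the moments of the step-size from those of the weight error. In the resulting steady-state formula a rule enters only through its mean step-size, so at a given mean no rule does better than a constant step-size.

That separation discards the correlation which feedback creates between the step-size and the error. Related work has studied stability with data-dependent step-sizes [5], the exact evaluation of step-size sequences [6], and the control of learning rates in diffusion models [7], [8]. In high dimension, a broad class of adaptive learning rates has a deterministic limit [9], which does not resolve effects of relative order $1/M$. To our knowledge, these works give neither a bound on the steady-state value of feedback over all rules nor rules that approach such a bound.

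This work provides both, for independent circular Gaussian data and small step-sizes. The gain in mean-square deviation (MSD) is measured as a number of taps $\Gamma$.

- The gain is one tap for white input, and at most $1+(\ln\kappa)/e$ taps for eigenvalue spread $\kappa$ (Theorem 1).
- For every $M$, some input covariance allows a gain arbitrarily close to all $M$ taps (Theorem 2).
- For long filters with a limiting spectrum, bounded spread and no outlying small eigenvalues, the gain has an exact limit (Theorem 3). Its supremum over spectra is $(\ln\kappa)/(2\pi)+O(1)$, so the logarithm in Theorem 1 is necessary (Theorem 4).

Theorems 1–3 also cover the excess mean-square error (EMSE). The proofs use the verification method of ergodic control and the subharmonicity of logarithms of quadratic forms. The latter produces a comparison between a trace and a largest eigenvalue, as in Stein estimation [10].

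Section II gives the model and the figure of merit. Section III contains the analysis, Section IV evaluates and discusses the results, and Section V concludes.

## II. System Model

An unknown vector $\mathbf w_o\in\mathbb C^M$ is observed through
$$d(i)=\mathbf u(i)\mathbf w_o+v(i).\tag{1}$$
The row vectors $\mathbf u(i)$ and the noise samples $v(i)$ are mutually independent, zero-mean and circular Gaussian. The noise variance is $\sigma_v^2>0$. The input covariance is $\mathbf R_u=\mathbf{T\Lambda T}^*$, with eigenvalues $\lambda_k>0$ and spread $\kappa=\lambda_{\max}/\lambda_{\min}$. Starting from a fixed $\mathbf w(0)\ne\mathbf w_o$, the filter runs
$$\mathbf w(i+1)=\mathbf w(i)+\mu(i)\mathbf u^*(i)[d(i)-\mathbf u(i)\mathbf w(i)].\tag{2}$$

A *rule* is any sequence $\mu(i)\in[0,\mu_{\max}]$ with $\sum_i\mathrm E\mu(i)=\infty$ in which $\mu(i)$ is chosen before the data of time $i$ are seen. It may be randomized, use the whole past, and even know $\mathbf w_o$. The five updates examined in [4] are of this type once they are clipped to a positive interval.

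Put $\mathbf x(i)=\mathbf T^*[\mathbf w_o-\mathbf w(i)]$ and $\bar{\mathbf u}=\mathbf{uT}$. Then
$$\mathbf x(i+1)=\mathbf x(i)-\mu(i)\bar{\mathbf u}^*(i)[\bar{\mathbf u}(i)\mathbf x(i)+v(i)].\tag{3}$$
Write $p_k=|x_k|^2$ and $Q(\mathbf x)=\sum_kq_kp_k$, with weights $q_k>0$. The choice $q_k=1$ gives the MSD, and $q_k=\lambda_k$ gives the EMSE. The steady-state formula of [4] expands as
$$\mathrm EQ=\frac{\sigma_v^2\mu_{ss}}2\Big[\sum_kq_k+O(\mu_{ss})\Big].\tag{4}$$

Along a given step-size sequence, mode $k$ forgets its past roughly as $\exp(-\lambda_k\sum\mu(i))$. We therefore compare rules at equal mean step-size, and define
$$\rho=\liminf_{n\to\infty}\frac{\sum_{i<n}\mathrm EQ(\mathbf x(i))}{\frac12\sigma_v^2\sum_{i<n}\mathrm E\mu(i)},\qquad
\Gamma_q=\sum_kq_k-\lim_{\mu_{\max}\to0}\ \inf_{\text{rules}}\rho.\tag{5}$$
The limit exists by monotonicity. If a rule has a steady state with mean step-size $\mu_{ss}>0$, its error there is $\rho\sigma_v^2\mu_{ss}/2$. Thus $\Gamma_q$ is the largest possible improvement on the bracket in (4). For the MSD we write $\Gamma$.

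## III. Proposed Analysis

Below, $C$ and $c$ are positive constants that may change from line to line, and $\psi(y)=e^y-1-y\ge0$.

### A. Reduction to a Control Problem

For $\alpha>0$, which plays the role of $\sigma_v^2\mu/2$, define
$$\mathcal L_\alpha F=\sum_k\lambda_k\big[\alpha\,\partial_{x_k}\partial_{\bar x_k}F-\operatorname{Re}(x_k\partial_{x_k}F)\big]
=\sum_k\lambda_k\big[(\alpha-p_k)\partial_{p_k}F+\alpha p_k\partial_{p_k}^2F\big].\tag{6}$$
The first form applies to real functions of $\mathbf x$, and the second to functions of $\mathbf p$. Two lemmas transfer bounds from this operator to the recursion (3).

**Lemma 1.** *Let $V$ be a function of $\mathbf p$ that is smooth on $\mathbf x\ne0$ and satisfies $V(t\mathbf x)=V(\mathbf x)+c_V\ln t$ for $t>0$, with $c_V>0$. Write $\mathcal L_\alpha V=\alpha A-B$. If $B\ge0$ and*
$$Q/\alpha+\mathcal L_\alpha V\ge\theta>0\qquad\text{for all }\mathbf x\ne0,\ \alpha>0,\tag{7}$$
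*then $\Gamma_q\le\sum_kq_k-\theta$.*

*Proof.* Condition (7) gives $A>0$ and $2\sqrt{QA}\ge\theta+B$. By homogeneity, $B$ is bounded and $A\ge c/\|\mathbf x\|^2$. Let $D$ be the expected increment of $V$ in one step of (3), from $\mathbf x\neq0$ with step-size $\mu$. We show that for each $\eta>0$ and all small $\mu_{\max}$,
$$Q(\mathbf x)+\tfrac14\sigma_v^2D\ge\tfrac12(\theta-\eta)\sigma_v^2\mu.\tag{8}$$
Assume $\mu>0$, put $t=\mu/\|\mathbf x\|$ and $\alpha=\sigma_v^2\mu/2$, and fix a small $\delta>0$.

*Case $t\le\delta$.* Rescale the state to $\mathbf e=\mathbf x/\|\mathbf x\|$ and let $\boldsymbol\Delta$ be its increment. Then
$$\|\mathbf e+\boldsymbol\Delta\|\ge\big|1-\mu|\bar{\mathbf u}\mathbf e|^2-t(\bar{\mathbf u}\mathbf e)^*v\big|.$$
A centered circular Gaussian $z$ of any variance satisfies $\mathrm E|b+z|^{-1/2}\le C|b|^{-1/2}$. Also, the exponential variable $\mu|\bar{\mathbf u}\mathbf e|^2$ has a uniformly bounded density on $[1/2,3/2]$. Hence $\mathrm E\|\mathbf e+\boldsymbol\Delta\|^{-1/2}\le C$.

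The remainder in the second-order Taylor expansion of $V$ at $\mathbf e$ is at most $C\|\boldsymbol\Delta\|^3(1+\ln^-\|\mathbf e+\boldsymbol\Delta\|)$. The Cauchy–Schwarz inequality therefore gives
$$D=2\mu(\alpha A-B)+O(\mu^2+t^3).$$
Since $t^2\le C\mu\alpha A$,
$$\frac Q\alpha+\frac D{2\mu}\ge\frac Q\alpha+(1-C\delta)\alpha A-B-C\mu\ge\sqrt{1-C\delta}\,(\theta+B)-B-C\mu.$$
This yields (8) when $\delta$ and $\mu_{\max}$ are small.

*Case $t>\delta$.* Put $\mathbf y=\mathbf x/\mu$, so that $\|\mathbf y\|\le1/\delta$ and
$$D=\mathrm EV\big(\mathbf y-\bar{\mathbf u}^*(\mu\bar{\mathbf u}\mathbf y+v)\big)-V(\mathbf y).$$
The argument of the first $V$ has norm at least $\|\bar{\mathbf u}\|\,|v-b|$, where $b$ does not depend on $v$. By uniform integrability, the expectation is continuous in $(\mathbf y,\mu)$, including at $\mathbf y=0$ and $\mu=0$.

Because $A>0$, the function $V$ is subharmonic in the coordinates $\mathbf\Lambda^{-1/2}\mathbf x$, and strictly so away from the origin. Given $v$, the vector $\bar{\mathbf u}^*v$ is an isotropic Gaussian in these coordinates. So $D>0$ at $\mu=0$. Moreover, $D\to\infty$ as $\mathbf y\to0$. Compactness gives $D\ge c(\delta)>0$ for small $\mu_{\max}$, and (8) follows.

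Finally, sum (8) over time and use $\sigma_v^2V/4\le Q+C$. For every rule and every $n$,
$$\sum_{i\le n}\mathrm EQ(\mathbf x(i))\ge\tfrac12(\theta-\eta)\sigma_v^2\sum_{i<n}\mathrm E\mu(i)-C.$$
Hence $\rho\ge\theta-\eta$. ∎

A *feedback law* is a locally Lipschitz function $\alpha(\mathbf p)$ with values in some interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. We also regard it as a function of $\mathbf x$. With this coefficient, (6) generates the diffusion
$$dx_k=-\tfrac12\lambda_kx_k\,d\tau+\sqrt{\lambda_k\alpha}\,dZ_k,\tag{9}$$
where the $Z_k$ are independent standard complex Brownian motions.

This diffusion is nondegenerate and has a linear restoring drift, so it has a unique invariant law $\pi$ [11]. By Echeverría's theorem [12, Thm. 4.9.17], $\pi$ is the only probability law with $\int\mathcal L_\alpha F\,d\pi=0$ for all $F\in C_c^\infty$. Applying (6) to $p_k^j$ gives $\mathrm E_\pi p_k^j\le j!\,\alpha_+^j$, so test functions with polynomially bounded derivatives are also allowed. Set $J(\alpha)=\mathrm E_\pi[Q/\alpha]$.

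**Lemma 2.** *For every feedback law, $\Gamma_q\ge\sum_kq_k-J(\alpha)$. The bound is approached by rules that do not know $\mathbf w_o$.*

*Proof.* Run an auxiliary LMS filter $\hat{\mathbf w}$ on the same data with fixed step-size $\varepsilon^2$, and use
$$\mu(i)=\frac{2\varepsilon}{\sigma_v^2}\hat\alpha(i),\qquad\hat\alpha(i)=\alpha\big(\mathbf T^*[\hat{\mathbf w}(i)-\mathbf w(i)]/\sqrt\varepsilon\big).\tag{10}$$
Let $\mathbf y=\mathbf x/\sqrt\varepsilon$. For small $\varepsilon$, (3) gives
$$\mathrm E\|\mathbf y(i+1)\|^4\le(1-c\varepsilon)\mathrm E\|\mathbf y(i)\|^4+C\varepsilon,$$
so the long-run fourth moments are bounded. The auxiliary filter has steady-state MSD $O(\varepsilon^2)$. The argument of $\alpha$ in (10) therefore differs from $\mathbf y(i)$ by $O(\varepsilon)$ in long-run mean square.

For $F\in C_c^\infty$, the conditional mean increment of $F(\mathbf y)$ is
$$(4\varepsilon/\sigma_v^2)\,\hat\alpha\,\mathcal L_{\hat\alpha}F+O\big(\varepsilon^{3/2}(1+\|\mathbf y\|^3)\big).$$
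Average over $i<n$, and let first $n\to\infty$ and then $\varepsilon\to0$. Every limit point $\pi'$ of the averaged laws of $\mathbf y$ satisfies $\int\alpha\mathcal L_\alpha F\,d\pi'=0$. Hence $\alpha\pi'$ is proportional to $\pi$, and $\rho\to\int Q\,d\pi'/\int\alpha\,d\pi'=J(\alpha)$. ∎

### B. Bounds for Every Input Covariance

**Theorem 1.** *In the model of Section II,*
$$\frac1M\sum_kq_k\le\Gamma_q\le\int_0^\infty\max_k\,q_k\lambda_ke^{-\lambda_ks}\,ds.\tag{11}$$
*In particular, $\Gamma=1$ for white input. For every input covariance,*
$$1\le\Gamma\le1+\frac{\ln\kappa}e,\qquad\Gamma_{\rm EMSE}\le(1+e^{-2})\lambda_{\max}.\tag{12}$$

*Proof.* For $M=1$ the upper bound is trivial, and the lower bound is the first step in the proof of Theorem 2. Let $M\ge2$.

*Upper bound.* For $N(s)=\sum_kc_kp_ke^{-\lambda_ks}$ with $c_k>0$, formula (6) gives
$$\mathcal L_\alpha\ln N=\frac{N'}N+\alpha\frac{\sum_kc_k\lambda_ke^{-\lambda_ks}}N-\alpha\frac{\sum_kc_k^2\lambda_kp_ke^{-2\lambda_ks}}{N^2}.\tag{13}$$
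Take $c_k=q_k$ and define
$$r(s)=\sum_kq_k\lambda_ke^{-\lambda_ks}-\max_kq_k\lambda_ke^{-\lambda_ks}>0.$$
Then $\mathcal L_\alpha\ln N\ge N'/N+\alpha r/N$. For $S<\infty$, put
$$\omega(s)=\int_s^Sr,\qquad V=\int_0^S\omega\ln N\,ds,\qquad y=\ln\frac N{\alpha\omega}.$$
Integrate by parts, using $N(0)=Q$ and $\int_0^Sr\ln\omega=\omega(0)\ln\omega(0)-\omega(0)$. This gives
$$\frac Q\alpha+\mathcal L_\alpha V\ge\omega(0)+\omega(0)\psi(y(0))+\int_0^Sr\,\psi(-y)\,ds\ge\omega(0).$$
Apply Lemma 1 and let $S\to\infty$ to obtain the upper bound in (11).

For (12), maximize over the whole interval $[\lambda_{\min},\lambda_{\max}]$. For the MSD, split the integral at $1/\lambda_{\max}$ and $1/\lambda_{\min}$; the three pieces are $1-e^{-1}$, $(\ln\kappa)/e$ and $e^{-1}$. For the EMSE, split at $2/\lambda_{\max}$; the pieces are at most $(1-e^{-2})\lambda_{\max}$ and $2e^{-2}\lambda_{\max}$.

*Lower bound.* Put $z=\|\mathbf x\|^2$ and let $\alpha$ be $z/(M-1)$ clipped to $[1,L]$. With $\Phi(z)=\exp(-\int_0^z1/\alpha)$,
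$$(\Phi/\alpha)\mathcal L_\alpha F=\tfrac14\sum_k\lambda_k\operatorname{div}_{x_k}(\Phi\nabla_{x_k}F).$$
So $\pi$ has density proportional to $\Phi/\alpha$, whatever the eigenvalues are.

The unnormalized density of $z$ is $z^{M-1}\Phi/\alpha$. It equals $c/z$ on $[M-1,(M-1)L]$, where $z/\alpha=M-1$. Outside this interval, its mass and the integral of $z/\alpha$ against it are finite and independent of $L$. Hence $\mathrm E_\pi[z/\alpha]\to M-1$ as $L\to\infty$. By symmetry, $J(\alpha)\to(1-1/M)\sum_kq_k$, and Lemma 2 applies. ∎

### C. Unrestricted Eigenvalue Spread

Some restriction on the spectrum is needed if any positive fraction of (4) is to be a lower bound.

**Theorem 2.** *For every $M\ge1$ and $\eta>0$ there is an input covariance for which $\Gamma_q\ge(1-\eta)\sum_kq_k$ for all weights $q_k$.*

*Proof.* We construct eigenvalues and a feedback law with $\mathrm E_\pi[p_k/\alpha]<\eta$ for every $k$. The construction is by induction, starting from no modes and the law $f\equiv1$.

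Suppose a law $f$ with values in $[f_-,f_+]$ works for $M-1$ modes. Add a mode with eigenvalue $\lambda_M$ and energy $p=p_M$. For $KL\ge1$, set
$$b(p)=\frac{1+Kp}{1+p/L}\in[1,KL],\qquad\alpha=b(p)\,f\Big(\frac{p_1}{b(p)},\dots,\frac{p_{M-1}}{b(p)}\Big).$$

*The new mode.* Let $y(p)$ be smooth with $y(0)=0$. A test function with derivative $y(p)/p$ gives $\mathrm Ey=\mathrm E[\alpha y']$. First take $y=\int_0^p1/b\ge K^{-1}\ln(1+Kp)$. Then $\mathrm Ey\le f_+$, and so
$$\Pr(p>\sqrt L)\le\frac{Kf_+}{\ln(1+K\sqrt L)}.$$
Next take $y=p$. For fixed $K$ and $L\to\infty$,
$$\mathrm Ep\le f_+\mathrm Eb\le f_+\big[1+K\sqrt L+KL\Pr(p>\sqrt L)\big]=o(L).$$
Consequently $\mathrm E[p/\alpha]\le(1+\mathrm Ep/L)/(Kf_-)<\eta$ if $K$ and then $L$ are large. These choices do not depend on $\lambda_M$.

*The old modes.* Put $\mathbf x'=(x_1,\dots,x_{M-1})/\sqrt{b(p)}$. For $F\in C_c^\infty$,
$$\mathcal L_\alpha[F(\mathbf x')]=(\mathcal L_fF)(\mathbf x')+\lambda_MO(1+p).$$
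All moments are bounded uniformly in $\lambda_M$. As $\lambda_M\to0$, the law of $\mathbf x'$ therefore converges, together with its moments, to the invariant law for $f$. Since $p_k/\alpha=|x_k'|^2/f(\mathbf x')$, the old inequalities persist for small $\lambda_M$. Lemma 2 completes the proof. ∎

### D. Long Filters

Consider a sequence of filters with $M\to\infty$, under the following assumptions.

- All eigenvalues lie in a fixed interval $I=[1,\kappa]$.
- Their empirical distribution $\nu_M$ converges weakly to a law $\nu$ whose support contains $1$.
- The weights are $q_k=q(\lambda_k)$ for a positive continuous function $q$.

The endpoint $1$ is only a normalization, since scaling all eigenvalues just scales (6). By Szegő's theorem [13], the assumptions hold for Toeplitz covariances whose power spectrum is bounded above and away from zero.

For $0\le\varepsilon\le1$, consider the equation
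$$g(\lambda)\Big[\varepsilon+\int\frac{2\lambda}{\lambda+\lambda'}\,g(\lambda')\,d\nu(\lambda')\Big]=q(\lambda),\qquad\lambda\in I.\tag{14}$$
For $\varepsilon=0$ and $q=1$, this is Chandrasekhar's conservative $H$-equation [14] for $2g$, in the variable $1/\lambda$.

**Theorem 3.** *Under these assumptions, $\Gamma_q\to\int g^2d\nu$, where $g$ is the unique positive continuous solution of (14) with $\varepsilon=0$.*

The proof has three parts.

*1) The equation.* Put $\gamma(s)=\int ge^{-\lambda s}d\nu$, $G=\gamma(0)$ and $\bar q=\int q\,d\nu$. Rewriting (14), and then integrating it against $\nu$, gives
$$q(\lambda)=g(\lambda)\Big[\varepsilon+2\lambda\int_0^\infty\gamma(s)e^{-\lambda s}ds\Big],\qquad G^2+\varepsilon G=\bar q.\tag{15}$$
So all solutions are equicontinuous and lie between two positive constants.

For finitely supported $\nu$, a solution is obtained by minimizing
$$\int_0^\infty\gamma^2ds+\int\frac{\varepsilon g-q\ln g}\lambda\,d\nu$$
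over positive values on the support, and extending to $I$ by (14). The Arzelà–Ascoli theorem then gives existence for every $\nu$.

Two solutions satisfy
$$0\ge\int\frac q\lambda\Big(\frac1g-\frac1{\tilde g}\Big)(g-\tilde g)\,d\nu=2\int_0^\infty(\gamma-\tilde\gamma)^2ds.$$
They therefore agree $\nu$-almost everywhere, and hence on $I$ by (14). Compactness and uniqueness show that $g$ depends continuously on $(\nu,\varepsilon)$ in the uniform norm.

*2) A feedback law that attains the limit.* In this part, $g,\gamma,G$ correspond to $\nu_M$ and $\varepsilon=0$, and $\langle\cdot\rangle$ is the average over the modes. Put
$$Y_s=\langle ge^{-\lambda s}(p-1)\rangle.$$
Fix $0<\beta<1$ and take $\alpha=1+\phi$, where $\phi$ is $\beta Y_0/G$ clipped to $[-1/2,1/2]$. Expectations refer to the stationary solution of (9).

The energy $p_k$ has drift $\lambda_k(\alpha-p_k)$. The martingale parts of the $p_k$ are orthogonal, with quadratic variation rates $2\lambda_k\alpha p_k$. For bounded coefficients $c_k$, variation of constants and the Burkholder inequality give
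$$\langle c(p-1)\rangle(\tau)=\int_0^\infty\langle c\lambda e^{-\lambda s}\rangle\phi(\tau-s)\,ds+\xi,\qquad\|\xi\|_{L^4}\le CM^{-1/2}.$$
With $c=g$, this implies $\|Y_0\|_{L^4}\le\beta\|Y_0\|_{L^4}+CM^{-1/2}$. Hence, for fixed $\beta$,
$$\|\phi\|_{L^4}+\|\langle c(p-1)\rangle\|_{L^4}=O(M^{-1/2}).\tag{16}$$

We have $\mathcal L_\alpha Y_s=\partial_sY_s-\phi\gamma'(s)$. By (15), $-2\int_0^\infty\gamma'Y_sds=2GY_0-\langle q(p-1)\rangle$. Therefore
$$\mathcal L_\alpha\int_0^\infty Y_s^2ds=-Y_0^2+\phi\big[2GY_0-\langle q(p-1)\rangle\big]+\frac\alpha M\langle g^2p\rangle.$$
The left side has mean zero. Combine this with $1/\alpha=1-\phi+\phi^2/\alpha$ and $\mathrm Ep_k=\mathrm E\alpha$ to obtain the exact identity
$$J(\alpha)=\sum_kq_k-\mathrm E[\alpha\langle g^2p\rangle]+M\,\mathrm E(Y_0-G\phi)^2+M\,\mathrm E\Big[\phi^2\Big(\frac{\langle qp\rangle}\alpha-G^2\Big)\Big].\tag{17}$$
By (16), $\mathrm E[\alpha\langle g^2p\rangle]\to\int g^2d\nu$ and the last term is $O(M^{-1/2})$. The third term is at most $(1-\beta)^2M\,\mathrm EY_0^2+O(M^{-1})$.

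To bound $\mathrm EY_0^2$, apply (6) to $\int_0^\infty Y_s^2/\gamma(s)\,ds$. Integration by parts shows that the drift contributes
$$-\frac{Y_0^2}G+\int_0^\infty(-\gamma')\Big[2\phi\frac{Y_s}\gamma-\frac{Y_s^2}{\gamma^2}\Big]ds\le-\frac{Y_0^2}G+G\phi^2\le-(1-\beta^2)\frac{Y_0^2}G.$$
The second-order term is $(2\alpha/M)\int_0^\infty\langle\lambda g^2pe^{-2\lambda s}\rangle\gamma^{-1}ds$. Its mean is at most $C/M$, with $C$ independent of $\beta$. Thus $(1-\beta^2)M\,\mathrm EY_0^2\le C$.

Substituting in (17) and using Lemma 2 gives $\liminf\Gamma_q\ge\int g^2d\nu-C(1-\beta)$. Now let $\beta\to1$.

*3) No rule does better.* We join two potentials. One is valid everywhere, and the other is sharp near equilibrium.

Fix $\varepsilon>0$ and let $g$ solve (14). Set $c_0=q$ and $c_1=g$. For a probability measure $m$ on $I$ and $j=0,1$, define
$$\gamma_j(s)=\int c_je^{-\lambda s}d\nu,\qquad N_j(s)=\int c_je^{-\lambda s}dm,$$
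$$\omega_0=\gamma_0,\qquad\omega_1=(2\gamma_1+\varepsilon)\gamma_1,\qquad U_j=\int_0^\infty\omega_j\ln\frac{N_j}{\gamma_j}\,ds.$$
By (15), $\int\omega_0=\int\omega_1$. Further, put
$$A_j=\int_0^\infty\omega_j\frac{-\gamma_j'}{N_j}ds,\qquad B_j=\int_0^\infty\omega_j\frac{-N_j'}{N_j}ds,\qquad C_j=\int_0^\infty\omega_j\frac{\int\lambda c_j^2e^{-2\lambda s}dm}{N_j^2}ds.$$
When $\nu=\nu_M$ and $m=M^{-1}\sum_kp_k\delta_{\lambda_k}$, the terms of (13) combine into
$$\alpha(A_j-C_j/M)-B_j.\tag{18}$$
We first study $H_j=N_0(0)/\alpha+\alpha A_j-B_j$.

*Step 1: two inequalities.* Write $y_j=\ln(N_j/(\alpha\gamma_j))$. Integration by parts gives
$$H_0=\bar q+\bar q\,\psi(y_0(0))+\int_0^\infty(-\gamma_0')\psi(-y_0)\,ds.\tag{19}$$
Hence $\min_\alpha H_0>\bar q$ when $m\ne\nu$, where the value $+\infty$ is allowed.

By (15), $N_0(0)=(\varepsilon+2G)N_1(0)+2\int_0^\infty\gamma_1'N_1ds$. The same integration by parts now gives
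$$H_1=\bar q+\omega_1(0)\psi(y_1(0))+\int_0^\infty(-\gamma_1')\big[\varepsilon\psi(-y_1)-2\gamma_1(e^{y_1}-e^{-y_1}-2y_1)\big]ds.$$
We use the inequality $e^y-e^{-y}-2y\le(e^y-1)_+\psi(-y)$. It is clear for $y\le0$. For $y>0$, the difference of the two sides is $(y-2)e^y+y+2\ge0$. It follows that
$$H_1\ge\bar q+\int_0^\infty(-\gamma_1')\big[\varepsilon-2(N_1/\alpha-\gamma_1)_+\big]\psi(-y_1)\,ds.\tag{20}$$

Since $1\in\operatorname{supp}\nu$, there is a weakly open neighborhood $\mathcal O$ of $\nu$ on which $m([1,3/2))\ge c$. There $N_j\ge ce^{-3s/2}$, so the integrands of $A_j,B_j,C_j$ are $O(e^{-s/2})$ and these quantities are continuous.

At $m=\nu$ we have $A_1=N_0(0)=\bar q$. So as $m\to\nu$, the minimizer $\alpha$ of $H_1$ tends to $1$, and $N_1/\alpha-\gamma_1\to0$ uniformly in $s$. After shrinking $\mathcal O$, (20) gives $\min_\alpha H_1>\bar q$ on $\mathcal O\setminus\{\nu\}$.

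*Step 2: $W=U_1-U_0$ is positive except at $m=\nu$.* The bracket in (15) equals $\varepsilon+2G-2\int_0^\infty(-\gamma_1')e^{-\lambda s}ds$. A geometric series shows that its reciprocal is the Laplace transform of a finite positive measure $\Theta$ with support $[0,\infty)$. Thus
$$N_1(s)=\int N_0(s+t)\,d\Theta(t),\qquad\gamma_1(s)=\int\gamma_0(s+t)\,d\Theta(t).$$
Jensen's inequality gives
$$\Big(\gamma_1\ln\frac{N_1}{\gamma_1}\Big)(s)\ge\int\Big(\gamma_0\ln\frac{N_0}{\gamma_0}\Big)(s+t)\,d\Theta(t).$$
Multiply by $2\gamma_1(s)+\varepsilon$ and integrate over $s$. The convolution of $(2\gamma_1+\varepsilon)ds$ with $\Theta$ has Laplace transform $1/\lambda$, so it is Lebesgue measure. Hence $U_1\ge U_0$. Equality forces $N_0/\gamma_0$ to be constant, which means $m=\nu$.

The function $W$ is continuous on the compact set of probability measures on $I$. We can therefore choose $\delta>0$ with $\{W\le2\delta\}\subset\mathcal O$.

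*Step 3: joining the potentials.* Choose a smooth function $h$ with $0\le h'\le1$, $h'=1$ on $(-\infty,\delta]$ and $h'=0$ on $[2\delta,\infty)$. For the filter of length $M$, define $U_j^M$ using $\nu_M$ and $m_M=M^{-1}\sum_kp_k\delta_{\lambda_k}$, with the logarithm evaluated at $\min(s,M)$. This truncation makes $U_j^M$ smooth on $\mathbf x\ne0$. Then $\mathcal L_\alpha U_j^M$ is given by (18), with the same truncation in the factors multiplying $\omega_j$. Put
$$V=M\big[U_0^M+h(U_1^M-U_0^M)\big].$$
The difference $U_1^M-U_0^M$ is scale invariant. So $V$ has the homogeneity required in Lemma 1, and its coefficient $B$ is nonnegative. We claim that
$$\liminf_{M\to\infty}\ \inf_{\mathbf x\ne0,\,\alpha>0}\Big[\frac Q\alpha+\mathcal L_\alpha V-\sum_kq_k\Big]\ge-C_1\big|_{m=\nu}.\tag{21}$$

Take any sequence of states, scaled so that $\sum_kp_k=M$, and pass to a subsequence along which $m_M\to m$. Then $U_1^M-U_0^M\to W(m)$. If $m\in\mathcal O$, the truncation errors are $O(e^{-M/2})$ and all the $A_j,B_j,C_j$ converge. There are three cases.

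- *$W(m)>2\delta$.* Eventually $h'=h''=0$. The integrand of $A_0-C_0/M$ is nonnegative, as in Section III-B. Fatou's lemma gives $\liminf(A_0-C_0/M)\ge A_0(m)$, while $B_0$ converges. By (19), the bracket in (21), minimized over $\alpha$, is eventually at least $cM$.

- *$0<W(m)\le2\delta$.* Here $m\in\mathcal O$ and $\partial_{p_k}U_j^M=O(1/M)$. The $h''$ term in $\mathcal L_\alpha V/M$ is therefore $O(\alpha/M)$. The minimum of $(Q/\alpha+\mathcal L_\alpha V)/M$ tends to $\min_\alpha[(1-h')H_0+h'H_1]$, which exceeds $\bar q$ by Step 1. The bracket is again at least $cM$.

- *$m=\nu$.* Eventually $h'=1$ and $h''=0$, and the minimizing $\alpha$ tends to $1$. Inequality (20), applied with $\nu_M$, gives $MH_1\ge\sum_kq_k$ at this $\alpha$ for large $M$. By (18), the bracket is at least $-\alpha C_1-O(Me^{-M/2})$.

This proves (21). Finally,
$$C_1\big|_{m=\nu}=\int_0^\infty\Big(2+\frac\varepsilon{\gamma_1}\Big)\int\lambda g^2e^{-2\lambda s}d\nu\,ds=\int g^2d\nu+O(\varepsilon).$$
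Apply Lemma 1 and let $\varepsilon\to0$. This gives $\limsup\Gamma_q\le\int g^2d\nu$ and completes the proof of Theorem 3. ∎

### E. The Most Favorable Spectrum

**Theorem 4.** *Let $q=1$ and $\varepsilon=0$ in (14). The supremum over probability laws $\nu$ on $[1,\kappa]$ satisfies*
$$\frac{\ln\kappa}{2\pi}\le\sup_\nu\int g^2d\nu\le\frac{\ln\kappa}{2\pi}+2.$$
*The lower bound is met by a law whose support is all of $[1,\kappa]$.*

*Proof.* Put $L=\ln\kappa$; the case $L=0$ is immediate. Let $\eta$ be the image of $\lambda^{-1/2}g\,d\nu$ under $t=\ln\lambda$, and write
$$Z\eta(t)=\int\operatorname{sech}\frac{t-t'}2\,d\eta(t').$$
Equation (14) says that $1/g=\sqrt\lambda\,Z\eta$. Therefore
$$\int g^2d\nu=\int\frac{d\eta}{Z\eta}.$$
The right side does not change when $\eta$ is multiplied by a constant. Up to such a constant, every nonzero finite measure $\eta$ on $[0,L]$ arises from some $\nu$: take $d\nu=\lambda\,Z\eta\,d\eta$ and scale $\eta$ so that $\nu$ has mass one.

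For Lebesgue measure on $[0,L]$ we have $Z\eta\le2\pi$. This proves the lower bound.

For the upper bound we use a theorem of Leinster and Meckes [15, Thm. 6.1]. For a symmetric nonnegative matrix $Z$ with positive diagonal, it implies that $\sum_{i:\eta_i>0}\eta_i/(Z\eta)_i$ and $1/(\eta^TZ\eta)$ have the same supremum over probability vectors. Our kernel is positive and continuous, so the statement extends to probability measures on $[0,L]$ by approximation.

It remains to bound $1/\int Z\eta\,d\eta$. Let $\chi$ be Lebesgue measure on $[0,L]$ divided by $2\pi$, plus atoms of mass $1/2$ at both endpoints. Then
$$Z\chi(t)=1+f(t)+f(L-t),\qquad f(t)=\tfrac12\sin\vartheta-\frac\vartheta\pi,\qquad\vartheta=2\arctan e^{-t/2}.$$
For $t\ge0$ we have $0\le f(t)\le\frac12\operatorname{sech}(t/2)$, and $f(0)=0$. Hence $Z\chi\ge1$ on $[0,L]$ and $\int Z\chi\,d\chi\le L/(2\pi)+2$. The kernel is positive definite, so for a probability measure $\eta$ the Cauchy–Schwarz inequality gives
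$$1\le\Big(\int Z\chi\,d\eta\Big)^2\le\Big(\frac L{2\pi}+2\Big)\int Z\eta\,d\eta.\qquad∎$$

## IV. Results and Discussion

We first consider white input. The least attainable small-step MSD is $(M-1)\sigma_v^2\mu_{ss}/2$. For $M=4$, the length used in the experiments of [4], this is $1.25$ dB below (4). The rule that approaches it makes the step-size proportional to the estimated squared deviation, within clipping limits.

For colored input, Theorem 1 gives numerical guarantees. With $M=64$ and $\kappa=100$, no rule gains more than $0.19$ dB in the small-step limit. Thus (4) is close to a lower bound on the MSD of all VSS algorithms whenever $M\gg1+\ln\kappa$, even those that violate its independence assumption.

Next, let half of the eigenvalues equal $1$ and half equal $\kappa$, and put $r=(\kappa-1)/(\kappa+1)$. Solving (14) gives $g=1\pm d$ with $d=r/(1+\sqrt{1+r^2})$, so $\Gamma\to1+d^2$ as $M\to\infty$. Table I compares this limit with the bound (11).

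**Table I.** Gain in taps for two equally frequent eigenvalues.

| Spread $\kappa$ | Long-filter limit (Theorem 3) | Bound (11), every even $M$ |
|---|---|---|
| 1 | 1.000 | 1.000 |
| 3 | 1.056 | 1.385 |
| 10 | 1.127 | 1.697 |
| 100 | 1.167 | 1.945 |

A large spread alone therefore gives little gain. The logarithmic growth in Theorem 4 comes from eigenvalues that occupy many scales.

The results have the following limitations.

- The limit $\mu_{\max}\to0$ is taken at fixed $M$ and $\mathbf R_u$.
- Real data, shift-structured regressors, time-varying systems and step-sizes that depend on the current sample are not covered.
- The rules (10) establish sharpness and are not proposed as practical designs. They use an auxiliary filter and knowledge of $\mathbf R_u$ and $\sigma_v^2$.
- The exact gain for a given colored input at finite $M$ is not determined. Its supremum over all $M$ and all covariances of spread at most $\kappa$ lies between $(\ln\kappa)/(2\pi)$ and $1+(\ln\kappa)/e$.

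## V. Conclusion

For independent circular Gaussian data and small step-sizes, we have bounded the steady-state benefit of the correlation between the step-size and the weight error. In MSD it is worth exactly one tap for white input, and at most a logarithm of the eigenvalue spread in general. For long filters under the spectral assumptions of Section III-D, an $H$-equation gives its exact limit. When the spread is unrestricted, feedback can reduce the error to an arbitrarily small fraction of the value that the unified analysis predicts.
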